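# Exponential inequalities for functions of weakly dependent variables: the smoothness threshold

Claude

*Autonomous unpublished manuscript*

Kallabis and Neumann proved a Bernstein-type inequality for bounded random variables whose products have exponentially decaying covariances. We determine how far such a bound extends to functions of the variables. This dependence condition guarantees exponential concentration on the scale $\sqrt n$ for all functions with a given concave modulus of continuity $\omega$ if and only if $\sum_k k^{-1/2}\omega(1/k)<\infty$. For Hölder exponents in $(1/2,1]$ we prove a Bernstein-type inequality with the true variance. Its second term is optimal up to a factor $\ln^3n$ when the variance is of order $n$. For stationary sequences under the same condition, and any fixed number of lags, the minimax rate for autoregression in Barron's class of order $s\le1/2$ is $n^{-2s/(2s+1)}$, up to a logarithm.

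*Keywords:* Barron's classes; Bernstein-type inequality; lower bounds; nonparametric autoregression; polynomial approximation; Riesz products; weak dependence

## 1. Introduction

A mixing condition passes from a time series to every measurable function of it. A covariance condition need not, because it refers to a prescribed family of test functions. Doukhan and Louhichi (1999) work with Lipschitz test functions. Kallabis and Neumann (2006) showed that a much smaller family is enough for an exponential inequality: for bounded variables, it suffices to control the covariances of products. Doukhan and Neumann (2007) extended this to slower rates of decay. Statistical procedures, however, involve nonlinear functions of the data. For their application to Barron's classes, Kallabis and Neumann therefore return to a stronger assumption of Lipschitz type.

Sharper inequalities have since been obtained under mixing, coupling or correlation conditions that cover non-smooth functions from the outset; see Merlevède *et al.* (2009, 2011), Wintenberger (2010) and Hang and Steinwart (2017). The closest to our work is Merlevède *et al.* (2009). Under geometric strong mixing they recover Bernstein's inequality up to constants and logarithms, and they point out that their proof uses only covariances of the variables and of exponentials of their sums. To our knowledge, it has not been determined what covariances of products imply for non-smooth functions.

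We answer this question with upper and lower bounds that agree up to logarithms. Deviations are governed by the errors of best polynomial approximation. Their worst-case size over the Hölder class of order $\alpha$ is $\sqrt n$ for $\alpha>1/2$, $\sqrt n\ln n$ for $\alpha=1/2$, and $n^{1-\alpha}$ for $\alpha<1/2$. Above the threshold, the true variance can be kept in the exponent, as in the inequality of Kallabis and Neumann, but the second term then depends on $\alpha$. A single stationary process, built from random Riesz products, gives all these lower bounds.

The inequalities are stated in Section 2 and proved in Section 3. In Section 4 we find the same threshold in nonparametric autoregression. For bounded data, the rate $(\ln n/n)^{1/2}$ of Kallabis and Neumann is attainable under the product condition alone, and with a Fourier moment of order $1/2$ in place of order one. No smaller order suffices in the minimax sense. Section 5 contains the proofs for that part.

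## 2. Bernstein-type inequalities and their limits

For $K,\beta>0$, let $\mathcal D(K,\beta)$ be the class of sequences $(X_t)_{t\in\mathbb Z}$ with $|X_t|\le1$ such that
$$|\operatorname{cov}(X_{s_1}\cdots X_{s_u},X_{t_1}\cdots X_{t_v})|\le K^2v\,\mathrm e^{-\beta(t_1-s_u)}\tag{2.1}$$
whenever $s_1\le\dots\le s_u\le t_1\le\dots\le t_v$. This is the condition of Kallabis and Neumann (2006, Theorem 2.1), with their bound $M$ scaled to one. Finite sequences may be extended by zeros.

Fix $d\ge1$ and put $\underline X_t=(X_t,\dots,X_{t-d+1})$. For bounded measurable $f:[-1,1]^d\to\mathbb R$, let $\varepsilon_k(f)$ be the uniform distance from $f$ to the polynomials of total degree less than $k$. Define
$$S_n(f)=\sum_{t=1}^n\{f(\underline X_t)-\mathrm Ef(\underline X_t)\},\qquad \sigma_n^2=\operatorname{var}S_n(f),\qquad B_N(f)=\sum_{1\le k\le N}\frac{\varepsilon_k(f)}{\sqrt k}.$$
In Sections 2 and 3, positive constants $c,C$ depend only on $K,\beta,d$ and, where it occurs, $\alpha$.

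**Theorem 2.1.** *Let $(X_t)\in\mathcal D(K,\beta)$ and $2\le p\le n$. Then*
$$\|S_n(f)\|_p\le C\sqrt{np\ln p}\;B_{n/p}(f).\tag{2.2}$$
*Moreover, for every integer $N$ with $1\le N\le n/(p\ln^2p)$,*
$$\|S_n(f)\|_p\le C\sqrt{np}\;B_N(f)+2n\,\varepsilon_N(f).\tag{2.3}$$
*In particular, $|S_n(f)|$ exceeds $\mathrm e$ times either bound with probability at most $\mathrm e^{-p}$.*

**Theorem 2.2.** *Let $(X_t)\in\mathcal D(K,\beta)$ and $1/2<\alpha\le1$. Suppose that $\varepsilon_k(f)\le k^{-\alpha}$ for all $k\ge1$. Then, for $n\ge3$, $t>0$ and every positive $A_n\ge\sigma_n^2$,*
$$P(S_n(f)\ge t)\le2\exp\left(-\frac{t^2/2}{A_n+Cn(t/A_n)^{2\alpha-1}\ln^3n}\right).\tag{2.4}$$

By a *modulus* we mean a continuous, non-decreasing, concave function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. Let $H^\omega$ be the class of functions with $|f(x)-f(y)|\le\omega(\|x-y\|_\infty)$. Jackson's theorem (Timan 1963) states that $\varepsilon_k(f)\le C\omega(1/k)$ for $f\in H^\omega$. Hence $B_N(f)\le CB_N(\omega)$, where
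$$B_N(\omega)=\sum_{1\le k\le N}k^{-1/2}\omega(1/k).$$

**Theorem 2.3.** *Let $d=1$. For all $K,\beta>0$ there is a centred, strictly stationary sequence in $\mathcal D(K,\beta)$ which is a causal function of independent identically distributed variables and has the following properties.*

(i) *For every modulus $\omega$ and $1024\le p\le n/4$, there is $f\in H^\omega$ with*
$$P\big(S_n(f)\ge c\sqrt{np}\,B_{n/p}(\omega)\big)\ge\tfrac14\mathrm e^{-2p}.$$

(ii) *If $B_\infty(\omega)=\infty$, there is a fixed $f\in H^\omega$ for which $(S_n(f)/\sqrt n)_{n\ge1}$ is not tight.*

(iii) *Let $1/2<\alpha\le1$, $n\ge3$ and $C(\ln n/n)^{1/(2\alpha+1)}\le t/n\le c$. There is an $\alpha$-Hölder function $f$ with $\varepsilon_k(f)\le k^{-\alpha}$ for all $k$, $\sigma_n^2\ge cn$ and*
$$P(S_n(f)\ge t)>2\exp\left(-\frac{t^2/2}{\sigma_n^2+cn(t/\sigma_n^2)^{2\alpha-1}}\right).$$

**Corollary 2.1.** *For a modulus $\omega$, the following are equivalent.*

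(a) *$\sum_{k\ge1}k^{-1/2}\omega(1/k)<\infty$.*

(b) *There is $c_\omega>0$ such that, for all $(X_t)\in\mathcal D(K,\beta)$, $f\in H^\omega$, $n\ge1$ and $y>0$,*
$$P(|S_n(f)|\ge y\sqrt n)\le2\exp\{-c_\omega y^2/\ln(\mathrm e+y)\}.$$

(c) *$S_n(f)/\sqrt n$ is tight for every stationary sequence in $\mathcal D(K,\beta)$ and every $f\in H^\omega$.*

***Remark 1.*** (i) Condition (a) is also S. N. Bernstein's condition for absolute convergence of Fourier series (Zygmund 1959, Chapter VI). Taking $p$ constant in (2.2) and Theorem 2.3(i) shows that the largest possible $\sigma_n$ over $H^\omega$ has exact order $\sqrt n\,B_n(\omega)$. This gives the three regimes described in the introduction. For general $p$ the two bounds differ by $\sqrt{\ln p}$.

(ii) When $A_n$ is of order $n$, the second term in (2.4) is of order $n^{2-2\alpha}t^{2\alpha-1}\ln^3n$. By Theorem 2.3(iii), only the logarithmic factor can be improved in the range stated there. For Lipschitz functions this term is $t\ln^3n$. Kallabis and Neumann obtain $t^{5/3}$ for $f(x)=x$, with explicit constants and without the factor 2.

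(iii) Polynomial approximation also limits each individual function. Let $d=1$, let $f$ be continuous, and put $\rho_0=\min(K^2,\mathrm e^{-2\beta})$. For $D\le n$, let $\varepsilon$ be the uniform distance on $[-\rho_0,\rho_0]$ from $f$ to the polynomials of degree less than $D$. Then some stationary sequence in $\mathcal D(K,\beta)$ has $\sigma_n^2\ge cnD\varepsilon^2$. We prove this at the end of Section 3.

## 3. Proofs of Theorems 2.1–2.3

A polynomial of degree $D$ in the observations can retain dependence for about $D$ time steps. We therefore split $f$ according to degree. To separate blocks of observations we use gaps arranged as in a Cantor set, an idea due to Merlevède *et al.* (2009). We average over the positions of the gaps, in the spirit of the fractional covers of Janson (2004).

For a polynomial $Q=\sum_\gamma c_\gamma x^\gamma$ in the variables $x_t$, define the submultiplicative norm $[Q]=\sum_\gamma|c_\gamma|2^{|\gamma|}$. If every index occurring in $R$ exceeds every index occurring in $Q$ by at least $r\ge0$, then (2.1) and $v\le2^v$ give
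$$|\operatorname{cov}(Q(X),R(X))|\le K^2[Q][R]\,\mathrm e^{-\beta r}.\tag{3.1}$$

Let $q$ be a polynomial on $[-1,1]^d$ of degree at most $D\ge1$ with $\|q\|_\infty\le a/2$. We call $Y_t=q(\underline X_t)-\mathrm Eq(\underline X_t)$ a *component of degree $D$ and size $a$*, and write $Y(I)=\sum_{t\in I}Y_t$. The expansion of $q$ in products of Chebyshev polynomials $T_k$ has at most $(D+1)^d$ coefficients, each bounded by $2^d\|q\|_\infty$. The three-term recursion gives $[T_k]\le5^k$. Thus
$$|Y_t|\le a,\qquad[Y_t]\le a\,\mathrm e^{C_0D}.\tag{3.2}$$

**Lemma 3.1.** *Let $Y$ be a component of degree $D$ and size $a$. Let $I$ be an interval of at most $\ell$ integers, and put $m=\lceil\ell/D\rceil$. Then*
$$\ln\mathrm Ee^{\mu Y(I)}\le C\mu^2a^2D\ell\qquad\text{if }|\mu|aD\le c/\ln(\mathrm em),\tag{3.3}$$
*and, for $p\ge2$,*
$$\|Y(I)\|_p\le Ca\sqrt{D\ell\,p\ln p}.\tag{3.4}$$
*The factor $\ln p$ can be omitted if $Dp\ln^2p\le2\ell$.*

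***Proof.*** For $\ell\le D$, use $|Y(I)|\le a\sqrt{D\ell}$ and Hoeffding's lemma. So let $\ell>D$.

Split $I$ into residue classes modulo $\kappa D$, where $\kappa$ is a large constant integer. Let $V_1,V_2,\dots$ be the successive values of $Y_t/a$ in one class. There are at most $m$ of them. Consider a product of $u$ of these and a product of $v$ later ones, at index distance $r$. Their covariance is bounded in absolute value by 1. By (3.1) and (3.2) it is bounded by $\mathrm e^{-r}$ if $r\ge u+v$. So it is always bounded by $\mathrm e^{u+v-r}$.

Let $A',A''$ be linear forms in the $V_i$, supported on intervals at distance $r$, with coefficients $\lambda_i$. Expanding the exponentials and using $\mathrm Ee^{A'},\mathrm Ee^{A''}\ge1$, we obtain
$$\ln\mathrm Ee^{A'+A''}\le\ln\mathrm Ee^{A'}+\ln\mathrm Ee^{A''}+\exp\Big(\mathrm e\sum_i|\lambda_i|-r\Big).\tag{3.5}$$

Fix $0<\lambda\le c/\ln(\mathrm em)$. We split the form $\pm\lambda\sum V_i$ recursively. Suppose that $A$ is a form on an interval of length $k>1/\lambda$. Put $g=\lceil2\mathrm e\lambda k+\sqrt k\rceil$ and $h=\lfloor k/(4g)\rfloor$. For small $c$ we have $h\ge2$. Choose $h$ disjoint subintervals of length $g$, each leaving at least $k/4$ points on either side.

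Define $A^{(i)}$ by setting the coefficients to zero on the $i$th subinterval and multiplying them by $h/(h-1)$ on the other $h-1$ subintervals. Then $A$ is the average of the $A^{(i)}$. By convexity, $\ln\mathrm Ee^A\le\ln\mathrm Ee^{A^{(i)}}$ for some $i$. Split this form at its gap, and continue until all lengths are at most $1/\lambda$.

Each step multiplies the coefficients by at most $1+C(\lambda+k^{-1/2})$, and lengths decrease geometrically. The total factor along any branch is therefore at most $\exp\{C\lambda\ln(\mathrm em)+C\sqrt\lambda\}\le2$. Consequently each use of (3.5) costs at most $\mathrm e^{-\sqrt k}\le2\lambda$. Every piece produced has length at least $1/(4\lambda)$, so there are at most $4\lambda m$ splittings. A terminal form $A$ of length $k$ has $|A|\le2$, whence $\ln\mathrm Ee^A\le C\,\mathrm EA^2\le C\lambda^2k$. Altogether,
$$\ln\mathrm E\exp\Big(\pm\lambda\sum_iV_i\Big)\le C\lambda^2m.$$
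Hölder's inequality over the $\kappa D$ classes proves (3.3).

Integrating the resulting tail bound, and using also $|Y(I)|\le aDm$, gives
$$\|Y(I)\|_p\le CaD\big(\sqrt{mp}+\min\{m,\,p\ln(\mathrm em)\}\big).$$
If $2m\ge p\ln^2p$, then $p\ln(\mathrm em)\le C\sqrt{mp}$. Otherwise the minimum is at most $\sqrt{mp\ln(\mathrm em)}\le C\sqrt{mp\ln p}$. □

Put $D_j=2^j$, and let $q_j$ be a best approximation to $f$ of degree less than $D_j$. In particular, $q_0$ is constant. For $j\ge1$, the polynomial $q_j-q_{j-1}$ defines a component $Y_j=(Y_{j,t})$ of degree $D_j$. As its size we may take any $a_j\ge4\varepsilon_{D_{j-1}}(f)$. We write $\delta_j=a_j\sqrt{D_j}$. Then
$$S_n(q_J)=\sum_{j=1}^JY_j([1,n]),\qquad|S_n(f)-S_n(q_J)|\le2n\,\varepsilon_{D_J}(f).\tag{3.6}$$

***Proof of Theorem 2.1.*** Take $a_j=4\varepsilon_{D_{j-1}}(f)$ and choose $J$ with $D_{J-1}\le N<D_J$. Since $\varepsilon_k(f)$ is non-increasing, $\sum_{j\le J}\delta_j\le CB_N(f)$. Now (2.3) follows from (3.6) and the last assertion of Lemma 3.1. For (2.2), take $N=\lfloor n/p\rfloor$, apply (3.4), and use $\sqrt N\varepsilon_N(f)\le B_N(f)$. □

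To keep the true variance we need a more precise estimate on short blocks. From now on $n\ge3$ and $\Lambda=\ln n$.

**Lemma 3.2.** *Let $Z=\sum_{j\le J}\mu_jY_j$ with $\mu_j\ge0$. Put $b=\sum_j\mu_j\delta_j$ and $h=\sum_j\mu_j\delta_j\sqrt{D_j}$. If $I\subset[1,n]$ is an interval with $b\sqrt{|I|}\le c$, then*
$$\Psi(I):=\ln\mathrm Ee^{Z(I)}-\tfrac12\operatorname{var}Z(I)\le C\Lambda^{3/2}b^2h|I|.$$

***Proof.*** Let $\ell=|I|$ and split $I$ into consecutive intervals $I',I''$. We claim that, for $u,v\ge1$ and $k=u+v$,
$$|\operatorname{cov}(Z(I')^u,Z(I'')^v)|\le(Ck)^k\sqrt\Lambda\,h\,(b\sqrt\ell)^{k-1}.\tag{3.7}$$

Expand the powers and consider the covariance formed from $Y_{j_1},\dots,Y_{j_k}$. Let $j$ be the largest of these indices. Delete the first $g=\lceil CkD_j\Lambda\rceil$ points of $I''$, or all of them if there are fewer. By (3.1) and (3.2), the covariance that remains is at most $\prod_i\delta_{j_i}$ in absolute value.

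We restore the deleted points one factor at a time. By Hölder's inequality and (3.4) with $p=k$, the total change is at most $(Ck)^k\sqrt g\,\ell^{(k-1)/2}\prod_i\delta_{j_i}$. Multiplying by $\prod_i\mu_{j_i}$, using $\sqrt{D_j}\le\sum_i\sqrt{D_{j_i}}$ and summing over the indices proves (3.7).

Divide (3.7) by $u!v!$ and sum over $u+v\ge3$. This gives
$$|\operatorname{cov}(\mathrm e^{Z(I')},\mathrm e^{Z(I'')})-\operatorname{cov}(Z(I'),Z(I''))|\le C\sqrt\Lambda\,hb^2\ell.$$
By (3.4), the product $\Pi=\mathrm Ee^{Z(I')}\mathrm Ee^{Z(I'')}$ lies in $[1,1+Cb^2\ell]$. Also,
$$\ln\mathrm Ee^{Z(I)}\le\ln\Pi+\operatorname{cov}(\mathrm e^{Z(I')},\mathrm e^{Z(I'')})/\Pi.$$
Together with (3.7) for $k=2$, these bounds yield
$$\Psi(I)\le\Psi(I')+\Psi(I'')+C\sqrt\Lambda\,hb^2\ell.$$
For a single point, $|Z_t|\le b\le h$ gives $\Psi\le Cb^2h$. Repeated halving reaches single points after at most $C\Lambda$ levels, which proves the lemma. □

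***Proof of Theorem 2.2.*** We show that, for all $\lambda>0$,
$$\ln\mathrm Ee^{\lambda S_n(f)}\le\ln2+\frac{\lambda^2}2\big(\sigma_n^2+Cn\lambda^{2\alpha-1}\Lambda^3\big).\tag{3.8}$$
To deduce (2.4), apply Markov's inequality with $\lambda$ equal to $t$ divided by the denominator in (2.4), noting that $\lambda\le t/A_n$.

Since $|S_n(f)|\le2n$, we may assume that $\lambda\ge1/(4n)$ and that $n$ is large. Take $a_j=8D_j^{-\alpha}$. Then $\delta_j=8D_j^{1/2-\alpha}$ has a finite sum $\delta$, and (3.4) gives $\sigma_n^2\le Cn$.

First suppose that $\lambda^{2\alpha-1}\Lambda^3\ge c_1$, where $c_1$ is a small constant fixed below. Let $J$ be the largest positive integer with $\lambda^2\Lambda^2D_J\le c$, or $J=0$ if there is none. Hölder's inequality with weights $\delta_j/\delta$, combined with (3.3) and (3.6), gives
$$\ln\mathrm Ee^{\lambda S_n(f)}\le Cn\lambda^2+Cn\lambda(\lambda\Lambda)^{2\alpha}.$$
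This implies (3.8) in the present case.

Now suppose that $\lambda^{2\alpha-1}\Lambda^3<c_1$. Choose $\ell=D_J$ with $c_0/2<\lambda^2\ell\le c_0$, where $c_0\le1$ is a small constant chosen before $c_1$. Put $\eta=\ell^{1/2-\alpha}$, which is of order $\lambda^{2\alpha-1}$. Then $J\le C\Lambda$ and
$$\sum_{j\le J}D_j^{1-\alpha}\le C\Lambda\eta\sqrt\ell.\tag{3.9}$$
By (3.6), $\lambda|S_n(f)-S_n(q_J)|\le C\lambda^2n\eta$. By (3.4), $\|S_n(f)-S_n(q_J)\|_2\le C\sqrt n\sum_{j>J}\delta_j\le C\sqrt n\,\eta$. The two variances thus differ by at most $Cn\eta$, and it suffices to prove (3.8) for $q_J$.

*Step 1: a pattern of blocks.* Components of high degree need long gaps. We therefore use them on only a few blocks, with correspondingly larger weight. Let $\pi_j$ be the largest integer power of 2 not exceeding $\min(1,D_j^{-\alpha}\sqrt\ell)$. Then $\pi_1=1$ and $1/\pi_j\le8n$.

Take $N$ blocks of length $\ell$, where $N$ is the power of 2 in $[8n,16n)$. Call $j$ *active* in block $i$ if $1/\pi_j$ divides $i$. Assign to block $i$ the cost
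$$\gamma_i=\sum_{j\text{ active in }i}D_j\big(\lambda a_j\ell/\pi_j+\Lambda\big)\ge\Lambda.$$
By (3.9), $N^{-1}\sum_i\gamma_i\le C\ell\eta\Lambda^2$.

Arrange the blocks in order. Between the two halves of each dyadic group $G$ of blocks, insert a gap of length $\lceil C_1\sum_{i\in G}\gamma_i\rceil$, with $C_1$ as required in Step 2. Append a final gap of length $\lceil2C_1\sum_{i\le N}\gamma_i\rceil$, and repeat the pattern periodically. There are $O(\Lambda)$ dyadic levels, so the period $T$ satisfies
$$1\le w:=\frac T{N\ell}\le1+C\eta\Lambda^3\le2,\tag{3.10}$$
provided that $c_1$ is small.

For $t\in[1,n]$ in a copy of block $i$, give $Y_{j,t}$ the coefficient $\mu_{j,i}=\lambda w/\pi_j$ if $j$ is active there. All other coefficients are zero. When we average over the $T$ translates of the pattern, every coefficient equals $\lambda$.

*Step 2: separating the blocks.* Fix a translate. For a group $G$, let $Z_{G,j}$ be the weighted sum of the $Y_{j,t}$ over its blocks, and let $Z_G=\sum_jZ_{G,j}$. If $j$ is active in $\nu_j\ge1$ of these blocks, then $|Z_{G,j}|\le z_j:=2\nu_j\lambda a_j\ell/\pi_j$.

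Replace $\exp(Z_{G,j})$ by its Taylor polynomial of degree $k_j=\lceil8(z_j+\Lambda)\rceil$. The relative error is at most
$$\mathrm e^{2z_j}z_j^{k_j+1}/(k_j+1)!\le\mathrm e^{2z_j-k_j}\le n^{-4}.$$
By (3.2), this polynomial has norm at most $\exp(z_j+C_0D_jk_j)$. The product $Q_G$ of these polynomials therefore satisfies
$$|Q_G\mathrm e^{-Z_G}-1|\le n^{-3},\qquad[Q_G]\le\exp\Big(C\sum_{i\in G}\gamma_i\Big).$$

If $C_1$ is large, (3.1) gives $|\operatorname{cov}(Q_{G'},Q_{G''})|\le n^{-3}$ for the halves $G',G''$ of $G$. Hence
$$\mathrm Ee^{Z_G}\le(1+Cn^{-3})\,\mathrm Ee^{Z_{G'}}\,\mathrm Ee^{Z_{G''}}.$$
The same holds for two consecutive periods. Since $[1,n]$ meets at most two periods, at most $2N$ splittings separate all the blocks, at the price of a total factor of at most 2.

Put $I_x=(x,x+\ell]\cap[1,n]$ for $x\in\mathbb Z$, so that $\sum_x|I_x|=n\ell$. Averaging over the translates and using convexity, we find
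$$\ln\mathrm Ee^{\lambda S_n(q_J)}\le\ln2+\frac1T\sum_{i=1}^N\sum_{x\in\mathbb Z}\ln\mathrm E\exp\Big(\sum_j\mu_{j,i}Y_j(I_x)\Big).\tag{3.11}$$

*Step 3: recovering the variance.* For block $i$, the quantities in Lemma 3.2 satisfy
$$b_i\le C\lambda\sum_{j\le J}\big(\delta_j+\sqrt{D_j/\ell}\big)\le C\lambda,\qquad\frac1N\sum_ih_i=\lambda w\sum_{j\le J}\delta_j\sqrt{D_j}\le C\eta\Lambda.$$
The lemma applies if $c_0$ is small. Its error terms contribute at most $C\lambda^2n\eta\Lambda^{5/2}$ to (3.11).

The sets of blocks in which the various $j$ are active are nested. The variance terms therefore contribute
$$\frac{\lambda^2w}{2\ell}\sum_x\sum_{j,k\le J}\frac{\operatorname{cov}(Y_j(I_x),Y_k(I_x))}{\max(\pi_j,\pi_k)}.$$
Each covariance is at most $C\delta_j\delta_k|I_x|$ in absolute value. By (3.9), replacing all denominators by 1 changes the expression by at most
$$C\lambda^2n\sum_{j:\pi_j<1}\delta_j^2/\pi_j\le C\lambda^2n\eta\Lambda.$$

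It remains to compare $\ell^{-1}\sum_x\operatorname{var}(\sum_jY_j(I_x))$ with $\operatorname{var}S_n(q_J)$. The former is an average, over $\ell$ partitions of $[1,n]$, of the sum of the variances of the parts. The mean number of cuts is $(n-1)/\ell$.

At a cut, let $I$ be the part immediately to its left and let $I'$ be all of $[1,n]$ to its right. Discard the points further than $CD_{\max(j,k)}\Lambda$ from the cut. By (3.1), this changes $\operatorname{cov}(Y_j(I),Y_k(I'))$ by at most $\delta_j\delta_k$. Applying (3.4) to what remains gives
$$\sum_{j,k\le J}|\operatorname{cov}(Y_j(I),Y_k(I'))|\le C\Lambda\sum_{j,k\le J}\delta_j\delta_kD_{\max(j,k)}\le C\ell\eta\Lambda.$$
The two quantities being compared thus differ by at most $Cn\eta\Lambda$. With (3.10), this proves (3.8). □

We turn to the example. Let $\xi_t$ be independent standard normal variables, and put
$$\theta_j(t)=\operatorname{sign}(\xi_t+\xi_{t-1}+\dots+\xi_{t-4^j+1}),\qquad j\ge0.$$
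Given $\xi$, draw independent angles $U_t\in[0,2\pi)$ from the Riesz products
$$\prod_{j\ge1}\{1+\theta_j(t)\cos(4^ju)\}\,\frac{\mathrm du}{2\pi}.$$
Each is a probability measure, defined as the weak limit of its partial products (Zygmund 1959, Chapter V). Its Fourier coefficient at a finite sum $\sum_j\kappa_j4^j$, with $\kappa_j\in\{0,\pm1\}$, is $\prod_j(\theta_j(t)/2)^{|\kappa_j|}$. All other coefficients vanish. With $3\rho=\rho_0=\min(K^2,\mathrm e^{-2\beta})$, set
$$X_t=\rho\,\theta_0(t)(2+\cos U_t).\tag{3.12}$$
This sequence is centred and stationary. Generating $U_t$ from an independent uniform variable exhibits it as a causal function of independent identically distributed pairs.

For $j\ge1$, let $\psi_j(x)=(1-y^2)T_{4^j}(y)$ with $y=|x|/\rho-2$ when $\rho\le|x|\le3\rho$, and let $\psi_j(x)=0$ otherwise.

**Lemma 3.3.** *The sequence (3.12) belongs to $\mathcal D(K,\beta)$. For $j\ge1$ we have $|\psi_j|\le1$ and*
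$$|\psi_j(x)-\psi_j(x')|\le\frac2\rho\min(1,4^j|x-x'|),\qquad\mathrm E(\psi_j(X_t)\mid\xi)=\frac{\theta_j(t)}4.$$

***Proof.*** A frequency $\sum_i\kappa_i4^i$ with leading index $j$ exceeds $4^j/2$ in absolute value. Hence $\mathrm E(X_t^k\mid\xi)$ depends only on those $\xi_s$ with $t-2k<s\le t$.

Let $r=t_1-s_u$ in (2.1). If $r\ge2v$, the two products are conditionally independent, and their conditional means depend on disjoint sets of the $\xi_s$. Their covariance is then zero. If $r<2v$, its absolute value is at most $\rho_0^{u+v}\le K^2\mathrm e^{-2\beta v}\le K^2\mathrm e^{-\beta r}$.

The bound on increments follows from $|((1-y^2)T_k(y))'|\le2+k$ on $[-1,1]$. Finally,
$$\psi_j(X_t)=\tfrac12\cos(4^jU_t)-\tfrac14\cos((4^j+2)U_t)-\tfrac14\cos((4^j-2)U_t).$$
The last two frequencies are not multiples of 4, so these terms have conditional mean zero. □

***Proof of Theorem 2.3.*** (i) Let $\tilde\omega$ interpolate $\omega$ linearly between the points $4^{-j}$, $j\ge1$, and be constant on $[1/4,\infty)$. By concavity, $\tilde\omega\le\omega$ everywhere, $\omega\le4\tilde\omega$ on $[0,1]$, and
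$$\tilde\omega(x)=\sum_{j\ge1}b_j\min(1,4^jx).$$
Here $4^jb_j\ge0$ is the drop in slope at $4^{-j}$. It follows that
$$B_N(\omega)\le C\sum_jb_j\min(2^j,\sqrt N).\tag{3.13}$$

Choose $J$ with $4^J\le n/p<4^{J+1}$. For non-negative $b'_1,\dots,b'_J$, put $g=\sum_{j\le J}b'_j\psi_j$ and $\Sigma=\sum_{j\le J}b'_j2^j$. Let $Q$ be the law obtained by giving $\xi_s$ mean $\sqrt{p/n}$ for $-n<s\le n$. Then $\mathrm E(\mathrm dQ/\mathrm dP)^2=\mathrm e^{2p}$. With $\Phi$ the standard normal distribution function,
$$\mathrm E_Q\theta_j(t)=2\Phi(2^j\sqrt{p/n})-1\ge2^{j-1}\sqrt{p/n}\qquad(j\le J,\ 1\le t\le n).$$

Thus $S_n(g)=\sum_{t=1}^ng(X_t)$ has $Q$-mean at least $\sqrt{np}\,\Sigma/8$. Under both $P$ and $Q$, the variables $\psi_j(X_s)$ and $\psi_j(X_t)$ are uncorrelated when $|s-t|\ge4^j$. So the standard deviation of $S_n(g)$ is at most $\sqrt{2n}\,\Sigma$. Since $p\ge1024$, Chebyshev's inequality gives $Q(S_n(g)\ge\sqrt{np}\,\Sigma/16)\ge1/2$. By the Cauchy–Schwarz inequality,
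$$P(S_n(g)\ge\sqrt{np}\,\Sigma/16)\ge\tfrac14\mathrm e^{-2p}.\tag{3.14}$$

Take $b'_j=b_j$ for $j<J$ and $b'_J=\sum_{j\ge J}b_j$. Then $f=\rho g/2$ belongs to $H^\omega$ by Lemma 3.3, and $\Sigma\ge cB_{n/p}(\omega)$ by (3.13).

(ii) Let $f=(\rho/2)\sum_{j\ge1}b_j\psi_j\in H^\omega$. Take $p=1024$ and $J$ as above, and write
$$\frac2\rho S_n(f)=V+V'+R,\qquad V=\frac14\sum_{t=1}^n\sum_{j\le J}b_j\theta_j(t),\quad V'=\frac14\sum_{t=1}^n\sum_{j>J}b_j\theta_j(t).$$
Conditional independence gives $\mathrm ER^2\le n(\sum_jb_j)^2=n\,\omega(1/4)^2$. The proof of (3.14) also applies to $V$, now with $\Sigma=\sum_{j\le J}b_j2^j$.

Both $V$ and $V'$ are increasing functions of $\xi$, and $V'$ has a symmetric law. Increasing events of independent variables are positively correlated (Harris 1960). Hence
$$P(V+V'\ge2\sqrt n\,\Sigma)\ge\tfrac18\mathrm e^{-2048}.$$
By (3.13), $\Sigma\to\infty$ as $n\to\infty$. Since $R/\sqrt n$ is tight, $S_n(f)/\sqrt n$ is not.

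(iii) Put $\tau=t/n$. Choose $D=4^j$ with $100\le\tau\sqrt D<200$. Then $D\le n$, and $\gamma=D^{1/2-\alpha}$ is small and of order $\tau^{2\alpha-1}$. Let
$$f(x)=\max\{-1,\min(1,x/\rho)\}-D^{-\alpha}\psi_j(x).$$
Its $\alpha$-Hölder constant is bounded by $C$. Multiplying $f$ by a small constant achieves $\varepsilon_k(f)\le k^{-\alpha}$ and affects only the constants in the assertion. We may therefore work with $f$ itself, for which $f(X_t)=\theta_0(t)-D^{-\alpha}\psi_j(X_t)$.

We have $\mathrm E\theta_0(s)\theta_j(s')=(2/\pi)\arcsin D^{-1/2}$ if $0\le s'-s<D$, and zero otherwise. There are at least $nD/2$ such pairs in $[1,n]^2$. Since $\operatorname{var}S_n(\psi_j)\le2nD$, it follows for small $\gamma$ that
$$n/2\le\sigma_n^2\le n\big(1-\gamma/(2\pi)+2\gamma^2\big)\le n(1-\gamma/7).\tag{3.15}$$

The second part of $f$ thus lowers the variance by a relative amount of order $\gamma$. However, it changes the sum by at most $nD^{-\alpha}\le t\gamma/100$. At each attainable value $ny$, the elementary entropy bound for binomial probabilities gives
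$$P\Big(\sum_{s=1}^n\theta_0(s)=ny\Big)\ge(n+1)^{-1}\exp\{-n(y^2/2+y^4)\}.$$
In the stated range of $\tau$, we therefore have
$$\ln2-\ln P(S_n(f)\ge t)\le\frac{n\tau^2}2\Big(1+\frac\gamma{100}\Big)^2+Cn\tau^4+C\ln n\le\frac{n\tau^2}2\Big(1+\frac\gamma{20}\Big).$$
By (3.15), this is strictly less than $(t^2/2)/(\sigma_n^2+n\gamma/14)$, as required. □

***Proof of Corollary 2.1.*** Under (a), inequality (2.2) gives $\|S_n(f)\|_p\le CB_\infty(\omega)\sqrt{np\ln p}$ for $2\le p\le n$. For larger $p$ this follows from $|S_n(f)|\le2n\varepsilon_1(f)$. Markov's inequality yields (b), which implies (c). Theorem 2.3(ii), applied to the first coordinate, shows that (c) implies (a). □

***Proof of Remark 1(iii).*** We use the duality between approximation and moment matching, as in Lepski *et al.* (1999). By the Hahn–Banach theorem, there are probability measures $\nu_{\pm1}$ on $[-\rho_0,\rho_0]$ with equal moments of all orders less than $D$ and with $\int f\,\mathrm d(\nu_1-\nu_{-1})=2\varepsilon$.

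Let $\theta_t=\operatorname{sign}(\xi_t+\dots+\xi_{t-D+1})$, and draw the $X_t$ conditionally independently from $\nu_{\theta_t}$. The covariance in (2.1) vanishes if $r=t_1-s_u\ge D$, or if $r\ge1$ and $v<D$. Otherwise $r\le v$, and (2.1) follows as in Lemma 3.3. Finally, $\sigma_n^2\ge\varepsilon^2\operatorname{var}(\theta_1+\dots+\theta_n)\ge cnD\varepsilon^2$. □

## 4. Nonparametric autoregression

Fix $d,m\ge1$. Given observations $X_1,\dots,X_n$ from a strictly stationary sequence, the aim is to estimate
$$f^{(d)}(x)=\mathrm E(X_{t+m}\mid\underline X_t=x).$$
The loss is the squared distance in $L^2(\mu)$, where $\mu$ is the law of $\underline X_t$. For $s,L>0$, let $\mathcal P_s$ be the class of stationary sequences satisfying two assumptions.

(B1) $(X_t)\in\mathcal D(K,\beta)$.

(B2) A version of $f^{(d)}$ has on $[-1,1]^d$ a representation
$$f^{(d)}(x)=\int\mathrm e^{\mathrm iz^{\mathrm T}x}F(\mathrm dz),\qquad\int(1+\|z\|_\infty)^s\,|F|(\mathrm dz)\le L.\tag{4.1}$$

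The case $s=1$ goes back to Barron (1993) and is the one treated by Kallabis and Neumann (2006). For variables bounded by one, their dependence assumption (A1) implies (B1). Constants may now also depend on $m,s,L$.

Let $0<s\le1/2$ and $W=(n/\ln n)^{1/(2s+1)}$. Let $\mathcal G$ consist of the real functions of the form (4.1) with $F$ supported in $\{\|z\|_\infty\le W\}$. This class is compact in the uniform norm. Define $\hat f$ as a measurable minimizer over $\mathcal G$ of
$$\sum_{t=d}^{n-m}\{X_{t+m}-g(\underline X_t)\}^2.$$
For a function $h(y,x)$, write $\nu_n(h)$ for the average of $h(X_{t+m},\underline X_t)$ over $d\le t\le n-m$, minus its mean.

**Lemma 4.1.** *Under* (B1), *for all sufficiently large $n$, the variable*
$$\Delta=\max_{\kappa\in\{0,1\}}\ \sup_{\|z\|_\infty\le2W}\frac{|\nu_n(y^\kappa\mathrm e^{\mathrm iz^{\mathrm T}x})|}{\sqrt{1+\|z\|_\infty}}$$
*satisfies $\mathrm E\Delta\le C\sqrt{\ln n/n}$.*

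**Theorem 4.1.** *For all sufficiently large $n$, the following hold.*

(i) *If $0<s\le1/2$, then*
$$\sup_{\mathcal P_s}\mathrm E\int(\hat f-f^{(d)})^2\,\mathrm d\mu\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+1)}.$$

(ii) *For every $s>0$ and every estimator $\tilde f$,*
$$\sup_{\mathcal P_s}P\Big(\int(\tilde f-f^{(d)})^2\,\mathrm d\mu\ge c\,n^{-2s/(2s+1)}\Big)\ge\frac14.$$

*In particular, the rate $\sqrt{\ln n/n}$ is attainable uniformly over $\mathcal P_s$ if and only if $s\ge1/2$.*

***Remark 2.*** (i) The penalty of Kallabis and Neumann (2006, equation (4.11)) weights a frequency by the square root of its norm. Theorem 4.1 identifies this as the critical power under their condition (2.1). Unlike their estimator, ours uses $s$ and $L$ and requires bounded data. We do not claim that the lower bound is sharp for $s>1/2$.

(ii) The threshold is caused by dependence. For independent bounded regression data, Hoeffding's inequality gives Lemma 4.1 without the weight in the denominator, for any polynomially growing $W$. The proof below, with $W=n^{1/(4s)}$, then yields the rate $\sqrt{\ln n/n}$ for every $s>0$.

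## 5. Proofs of the statistical results

***Proof of Lemma 4.1.*** Regard the real or imaginary part $f$ of $y^\kappa\mathrm e^{\mathrm iz^{\mathrm T}x}$ as a function of $d+m$ consecutive variables. We always have $\varepsilon_k(f)\le1$. Taylor's formula gives $\varepsilon_k(f)\le2^{-k}$ for $k\ge C(1+\|z\|_\infty)$. Thus $B_\infty(f)\le C\sqrt{1+\|z\|_\infty}$.

Apply (2.3) with $p=\ln n$ and $N=\lfloor n/\ln^2n\rfloor$. Since $N/W\to\infty$,
$$\|\nu_n(f)\|_p\le C\sqrt{(1+\|z\|_\infty)\ln n/n}.$$
A grid of mesh $1/n$ in $\{\|z\|_\infty\le2W\}$ has at most $(Cn^2)^d$ points. Taking the maximum over it costs only a constant factor in $L^p$. Moving $z$ to a nearest grid point changes $\nu_n(f)$ by at most $2d/n$. □

***Proof of Theorem 4.1.*** (i) Restrict the integral in (4.1) to $\|z\|_\infty\le W$ and take its real part. This gives a member of $\mathcal G$ within uniform distance $LW^{-s}$ of $f^{(d)}$. For $\|z\|_\infty,\|z'\|_\infty\le W$,
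$$(1+\|z+z'\|_\infty)^{1/2}\le(1+2W)^{1/2-s}(1+\|z\|_\infty)^s(1+\|z'\|_\infty)^s.$$
Hence $|\nu_n(g^2-2yg)|\le CW^{1/2-s}\Delta$ for all $g\in\mathcal G$. The definition of $\hat f$ now gives
$$\int(\hat f-f^{(d)})^2\,\mathrm d\mu\le L^2W^{-2s}+CW^{1/2-s}\Delta.$$
By Lemma 4.1, the expectation of the right-hand side is at most $CW^{-2s}$.

(ii) We construct a process whose coefficient at one high frequency varies slowly, in a way that products of low degree cannot detect. Put
$$D=\lceil n^{1/(2s+1)}\rceil,\qquad\varrho=\min(1,K^2)\,\mathrm e^{-\beta(d+m)},\qquad\zeta=2\pi D/\varrho.$$
Let $\varphi$ be the convolution of the uniform density on $[-\varrho/2,\varrho/2]$ with $D$ copies of the uniform density on $[-\pi/\zeta,\pi/\zeta]$. It is symmetric and supported in $[-\varrho,\varrho]$, and its variance $v_2$ is at least $\varrho^2/12$. Its Fourier transform has zeros of order at least $D$ at $\zeta$ and $2\zeta$. Therefore
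$$\int x^k\cos(\zeta x)\varphi(x)\,\mathrm dx=0\quad(0\le k<D),\qquad\int\cos^2(\zeta x)\varphi(x)\,\mathrm dx=\tfrac12.\tag{5.1}$$

Under $P_\pm$, let the $\xi_t$ be independent $N(\pm\epsilon/\sqrt n,1)$ variables, where $\epsilon\le1/2$ is a small constant. Put $\theta_t=\operatorname{sign}(\sum_{i=0}^{D-1}\xi_{t-id})$. Given $\xi$, let $(X_a,\dots,X_b)$ have density
$$\prod_{t=a}^b\varphi(x_t)\prod_{t=a+m}^b\Big\{1+\theta_t\cos(\zeta x_{t-m})\frac{x_t}\varrho\Big\}.\tag{5.2}$$
These densities are non-negative. They are consistent because $x$ and $\cos(\zeta x)$ have mean zero under $\varphi$. They define a stationary sequence with marginal density $\varphi$.

*Verification of* (B1). Let $r=t_1-s_u$. For $r=0$, the covariance in (2.1) is bounded by $\varrho^2\le K^2$. For $r\ge1$, expand the second product in (5.2) and distinguish three cases.

If $u+v<D$, consider any non-constant term of the expansion. Its earliest variable appears only through $\cos(\zeta x)$. By (5.1), the term contributes nothing to moments of degree less than $D$. These moments are thus those of independent variables, and the covariance is zero.

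If $r>(d+m)D$, integrate out the variables strictly between $s_u$ and $t_1$. Every term containing one of them vanishes, because $x$, $\cos(\zeta x)$ and $x\cos(\zeta x)$ all have mean zero. The past and future are therefore conditionally independent. Their conditional laws depend on disjoint sets of the $\xi_t$, so the covariance is again zero.

In the remaining case, $u+v\ge D$ and $r\le(d+m)D$. The covariance is then bounded by $\varrho^D\le K^2\mathrm e^{-\beta r}$.

*Verification of* (B2). Any $d$ consecutive $\theta_t$ are independent. Their mean is $\pm\vartheta$, where
$$\vartheta=2\Phi(\epsilon\sqrt{D/n})-1\in\big[\tfrac12\epsilon\sqrt{D/n},\ \epsilon\sqrt{D/n}\big].$$
The unconditional density of $d+m$ consecutive observations is therefore (5.2) with each $\theta_t$ replaced by $\pm\vartheta$. It follows that
$$f^{(d)}_\pm(x)=\pm\vartheta\,\frac{v_2}\varrho\cos(\zeta x_1).$$
The weighted integral in (4.1) is at most $C\epsilon D^{s+1/2}/\sqrt n$. This is at most $L$ for small $\epsilon$.

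*Comparison of the two laws.* Under either law, $\underline X_t$ has density at least $(1-\vartheta)^d\ge2^{-d}$ with respect to $\varphi^{\otimes d}$. By (5.1), the squared distance between $f^{(d)}_+$ and $f^{(d)}_-$ in $L^2(\varphi^{\otimes d})$ is
$$2\vartheta^2v_2^2/\varrho^2\ge cD/n.$$

The observations are obtained, through the same Markov kernel under both laws, from at most $(d+1)n$ of the $\xi_t$. Their Kullback–Leibler divergence is thus at most $2(d+1)\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/2$.

Consider the test that selects whichever of $f^{(d)}_\pm$ is closer to $\tilde f$ in $L^2(\varphi^{\otimes d})$. It errs with probability at least $1/4$ under one of the two laws. Whenever it errs, the loss is at least $cD/n\ge cn^{-2s/(2s+1)}$.

The final assertion of the theorem follows because the classes $\mathcal P_s$ decrease as $s$ increases. □
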